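# Golub–Kahan projection with convex penalties: matrix-vector complexity and metric entropy

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many products with $A$ and $A^T$ are needed to minimize $\|g-Af\|_2$ over a compact convex set $C\subset\mathbb R^n$, such as the unit ball of a regularization penalty, when the $j$th singular value of $A$ is at most $j^{-p}$. We describe a method of Golub–Kahan type whose residual norm after $N$ products is within $O(N^{-p-a-1})$ of the minimum whenever the entropy numbers of $C$ are $O(k^{-a})$, with an extra logarithm if $a=1/2$. For $a>1/2$ we prove the converse for every compact convex set: a deterministic method can guarantee this rate only if the entropy numbers are $O(k^{-a})$. The constants depend only on $a$ and $p$. For $a<1/2$ we show that entropy does not determine the rate. We also bound the cost of approximating the Tikhonov problems on which the fixed-point parameter rule is based. Throughout, only products are counted, and all other computations are assumed exact.

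**Keywords** Ill-posed problems · Convex regularization · Golub–Kahan bidiagonalization · Entropy numbers · Complexity

**Mathematics Subject Classification** 65F22 · 65Y20 · 41A46 · 90C25

## 1 Introduction

We consider discrete ill-posed problems $Af\approx g$ in which $A\in\mathbb R^{m\times n}$, $m\ge n$, is available only through products with $A$ and $A^T$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ decay and $g$ is noisy, so prior information is needed. Suppose that it is described by a compact convex set $C\subset\mathbb R^n$ with more than one point. A regularized solution is then defined by
$$\min_{f\in C}\|g-Af\|, \tag{1.1}$$
where $\|\cdot\|$ is the Euclidean norm. If $0\in C$ and $R(f)=\inf\{t>0: f\in tC\}$, one may instead solve the Tikhonov problem
$$J(\lambda)=\min_f\{\|g-Af\|^2+\lambda^2R(f)^2\}. \tag{1.2}$$
Balls and ellipsoids give quadratic penalties. Other sets express bounded variation, sparsity, positivity or shape.

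For $R(f)=\|f\|$, hybrid methods project (1.2) by Golub–Kahan bidiagonalization (GKB) and choose $\lambda$ from the projected problem [6]. The algorithm GKB-FP of Bazán and Borges [2] does this with the fixed-point rule of [1, 23]. Its cost is essentially the number of GKB steps needed to reach the fixed-point, which was observed to be small. General-form penalties, left open in [2], were treated in [3], and there are now many subspace methods for nonquadratic penalties [6, 21]. This raises a basic question: how does the number of steps that any such method needs depend on the penalty?

The answer is known in particular cases. For the Euclidean ball and $\|A\|\le1$, the best guaranteed error in the residual norm after $N$ products has order $N^{-1}$ in high dimension [19]. It improves to $N^{-p-1}$ when
$$\sigma_j\le j^{-p}\quad\text{for all } j, \tag{1.3}$$
see [8, Chap. 7] and [13]. Accelerated gradient methods give $N^{-1}$ on any $C$ [4]. For the simplex, Karmarkar, O'Carroll and Sidford [11] obtain $N^{-3/2}$ up to logarithms, assuming only that the columns of $A$ are bounded. Loginov et al. [14] obtain bounds of the corresponding order for smooth convex objectives in terms of the Gaussian width of the domain. Entropy numbers appear in the analysis of the orthogonal greedy algorithm by Siegel and Xu [25], where the error has the order of the entropy numbers of the convex hull of the dictionary.

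In this paper we treat arbitrary convex sets. The entropy number $\varepsilon_k(C)$ is the least $r$ such that $2^{k-1}$ balls of radius $r$ cover $C$. For $a>0$ and $p\ge0$ put
$$|C|_a=\sup_{k\ge1}k^a\varepsilon_k(C),\qquad \beta=p+a+1 .$$
Consider deterministic methods that know $C$, $p$ and $g$, make at most $N$ adaptively chosen products, and return some $\hat f\in C$. Let $E_N(C)$ be the infimum, over these methods, of the worst value of
$$\|g-A\hat f\|-\min_{f\in C}\|g-Af\|$$
over all $g$ and all $A$ satisfying (1.3). Our main result is that, for $a>1/2$ and every compact convex $C$,
$$c^{-1}|C|_a\ \le\ \sup_{N\ge0}\,(N+1)^{\beta}E_N(C)\ \le\ c\,|C|_a , \tag{1.4}$$
where $c$ depends only on $a$ and $p$. No symmetry or smoothness of $C$ is assumed, and there is no logarithmic factor.

The exponent has a simple meaning. The entropy numbers of the set $A(C)$ of exact data are $O(N^{-p-a})$. The remaining factor $N^{-1}$ is the acceleration familiar from Krylov methods. Thus this acceleration survives every convex constraint, and in the range $a>1/2$ no convex constraint allows more. The upper bound in (1.4) also holds for $a<1/2$, but there sets with the same entropy exponent can have different rates.

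Section 2 describes the projected problems and ends with an estimate for them. The algorithm is given in Sect. 3 and analysed in Sect. 4. Section 5 contains the lower bounds and examples, and Sect. 6 some conclusions. Unless stated otherwise, $c$ denotes constants that depend only on $a$ and $p$.

## 2 Golub–Kahan steps and projected problems

To cover both (1.1) and (1.2), we minimize
$$F(f)=\|g-Af\|^2+H(f)$$
over $C$, where $H:C\to\mathbb R$ is a known lower semicontinuous convex function. Let $F^*$ be the minimum.

Given points $z_0,z_1,\ldots$ in $C$, let $P_j$ be the orthogonal projector onto
$$\mathcal U_j=\operatorname{span}\{g-Az_0,\ldots,g-Az_{j-1}\}.$$
A *step at* $z_j$ computes $(I-P_j)(g-Az_j)$ and its norm $b_j$. If $b_j\neq0$, the normalized vector $u$ is added to the basis and $A^Tu$ is stored. A step therefore costs at most two products. After $j$ steps we know the projected functional
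$$F_j(f)=\|P_j(g-Af)\|^2+H(f),$$
and we know $F$ itself on the convex hull of $z_0,\ldots,z_{j-1}$. Let $x_j$ minimize $F$ on this hull, and put
$$L_j=\min_CF_j,\qquad M_j=F(x_j),\qquad \Gamma_j=M_j-L_j .$$
Since $F_j\le F_{j+1}\le F$,
$$L_j\le L_{j+1}\le F^*\le M_{j+1}\le M_j. \tag{2.1}$$

If $z_0=0$ and $z_j$ minimizes $\|P_j(g-Af)\|^2+\lambda_j^2\|f\|^2$, then $z_j\in A^T\mathcal U_j$. Until breakdown, $\mathcal U_j$ is then the Krylov subspace generated by $AA^T$ and $g$, and its basis consists of the left GKB vectors up to sign. For general $C$, everything depends on the choice of the $z_j$.

The following result shows that they should move little. It combines the recursion used for accelerated level methods [12] with a determinant argument known from greedy approximation [7]. Write $\bar\sigma_k=(\sigma_1\cdots\sigma_k)^{1/k}$, with $\sigma_j=0$ for $j>n$.

**Theorem 2.1** *Let $\ell\in\mathbb R$ and $\eta\ge0$. Suppose that*
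$$F_j(z_j)\le\ell,\qquad \|z_j-z_{j-1}\|\le\eta$$
*for all $j$ in a set $I\subset\{1,\ldots,t-1\}$ of $k\ge1$ indices. Then $M_t\le\ell+4\eta^2\bar\sigma_k^2/k$.*

*Proof* The numbers $\Delta_j=M_j-\ell$ are nonincreasing, and we may assume $\Delta_t>0$. Let $j\in I$ and $0\le\tau\le1$. Since $g-Ax_j\in\mathcal U_j$,
$$F((1-\tau)x_j+\tau z_j)=F_j((1-\tau)x_j+\tau z_j)+\tau^2b_j^2\le(1-\tau)M_j+\tau\ell+\tau^2b_j^2 .$$
Hence $\Delta_{j+1}\le(1-\tau)\Delta_j+\tau^2b_j^2$. The choice $\tau=1$ shows that $b_j>0$. The choice $\tau=\min\{1,\Delta_j/(2b_j^2)\}$ gives $1/\Delta_{j+1}\ge1/\Delta_j+1/(4b_j^2)$. Summing, and using the inequality of arithmetic and geometric means,
$$\frac1{\Delta_t}\ge\frac k4\Big(\prod_{j\in I}b_j\Big)^{-2/k}.$$

Let $X$ have the columns $z_j-z_{j-1}$, $j\in I$. The column $A(z_j-z_{j-1})$ of $AX$ has distance $b_j$ from $\mathcal U_j$, and $\mathcal U_j$ contains all earlier columns. Therefore
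$$\prod_{j\in I}b_j\le\det(X^TA^TAX)^{1/2}\le\sigma_1\cdots\sigma_k\,\det(X^TX)^{1/2}\le(\eta\bar\sigma_k)^k .$$
The last two displays give the result. □

## 3 The algorithm

### 3.1 Brief review of the fixed-point rule

Let $f_\lambda$ solve (1.2) and put $r_\lambda=g-Af_\lambda$. Both $r_\lambda$ and $R(f_\lambda)$ are unique, and $J'(\lambda)=2\lambda R(f_\lambda)^2$. It follows that
$$\frac{d}{d\lambda}\frac{J(\lambda)}{\lambda}=R(f_\lambda)^2-\frac{\|r_\lambda\|^2}{\lambda^2}.$$
So the fixed-points of $\phi(\lambda)=\|r_\lambda\|/R(f_\lambda)$ are the stationary points of $J(\lambda)/\lambda$. In the nondegenerate case, the largest convex fixed-point sought in [2] is the first local minimizer of this function met as $\lambda$ decreases. We first treat a single minimization problem, and return to $J$ in Theorem 4.5.

### 3.2 Proposed method

We take $z_j$ to be the point of a level set of $F_j$ nearest to a centre $h$. This is the constrained form of a projected Tikhonov problem with penalty $\|f-h\|^2$. The centre is the mean of a probability density, and it is moved only when the level set has drifted away from it. Selecting slowly moving points from nested sets is also the idea of [14], where Steiner points are used.

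Call a pair $(\mu,\gamma)$ *$k$-admissible* if $\mu$ is a log-concave probability density on $\mathbb R^n$, $\gamma>0$, and for each $f\in C$ there is a probability density $\nu$ such that
$$\nu\text{ has mean }f,\qquad \operatorname{Cov}(\nu)\preceq\gamma^2I,\qquad \int\nu\log(\nu/\mu)\le k. \tag{3.1}$$
This notion involves only $C$. Such pairs are constructed in Lemma 4.3. We fix one pair $(\mu_k,\gamma_k)$ for each $k$.

Suppose that the current density has mean $h$, and that $S\subset C$ is a nonempty compact convex set with $\operatorname{dist}(h,S)>3\gamma$. Let $z$ be the point of $S$ nearest to $h$, and put $w=(z-h)/\|z-h\|$. To *recentre on $S$* means to multiply the density by
$$\psi(x)=\exp\big(-(1-\langle w,x-h\rangle/\gamma)_+\big), \tag{3.2}$$
normalize it, and replace $h$ by the new mean. This needs no product with $A$ or $A^T$. The resulting method, which we call GKB-C, is given in Table 1.

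**Table 1** GKB-C

> **Input:** $A$, $g$, $C$, $H$ and the pairs $(\mu_k,\gamma_k)$.
> **Output:** the points $x_j\in C$ and the bounds $\Gamma_j$.
>
> 1. Take a step at any $z_0\in C$, and then a step at a minimizer $z_1$ of $F_1$ on $C$. Set $j=2$ and $k=1$.
> 2. Begin a *cycle with budget $k$*. Set $i=j$, $\ell=(L_i+M_i)/2$ and $\gamma=\gamma_k$. Reset the density to $\mu_k$ and $h$ to its mean.
> 3. Let $S_j=\{f\in C:F_j(f)\le\ell\}$. While $\operatorname{dist}(h,S_j)>3\gamma$, recentre on $S_j$.
> 4. Take a step at the point $z_j\in S_j$ nearest to $h$. Set $j\leftarrow j+1$.
> 5. If $\Gamma_j\le\frac34\Gamma_i$, go to 2. Otherwise, if $j=i+10k$, the cycle *fails*: set $k\leftarrow2k$ and go to 2. Otherwise go to 3.

The sets $S_j$ are nonempty. Indeed, whenever item 3 is reached we have $\Gamma_j>\frac34\Gamma_i$, so $L_j<M_i-\frac34\Gamma_i<\ell$ by (2.1).

#### 3.2.1 Stopping criterion

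By (2.1), $F(x_j)-F^*\le\Gamma_j$, and $\Gamma_j$ is known. The method is stopped when $\Gamma_j$ is at most a given tolerance, and in particular when $\Gamma_j=0$. It uses no information about the singular values or the noise level.

## 4 Convergence analysis

We assume exact arithmetic, and that the auxiliary minimizers and means are computed exactly. We first bound the number of recentrings. Multiplicative updates of log-concave densities are used in a similar way in contextual search [20]. We need Grünbaum's inequality in the form given in [15]: a log-concave probability density gives mass at least $1/e$ to every half-space containing its mean.

**Lemma 4.1** *A cycle with budget $k$ contains at most $8k$ recentrings.*

*Proof* Consider the first $t$ recentrings, with factors $\psi_s$, centres $h_s$ and directions $w_s$. The factors are log-concave, so all the densities are log-concave. We have $\psi_s\le1$ everywhere, and $\psi_s\le1/e$ where $\langle w_s,x-h_s\rangle\le0$. Grünbaum's inequality gives
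$$\int\mu_k\,\psi_1\cdots\psi_t\le(1-e^{-1}+e^{-2})^t\le e^{-t/4}.$$

The sets used in these recentrings are nested and nonempty, so they have a common point $f$. It satisfies $\langle w_s,f-h_s\rangle\ge3\gamma$ for every $s$. Let $X$ have the density $\nu$ of (3.1), and put $\xi_s=\langle w_s,f-X\rangle/\gamma$. Then $\mathbb E\xi_s^2\le1$ and
$$-\log\psi_s(X)\le(\xi_s-2)_+\le\xi_s^2/8 .$$
By Jensen's inequality,
$$\log\int\mu_k\,\psi_1\cdots\psi_t\ \ge\ \mathbb E\log\frac{\mu_k\psi_1\cdots\psi_t}{\nu}(X)\ \ge\ -k-t/8 .$$
Hence $t/4\le k+t/8$. □

**Theorem 4.2** *Let $K$ be a power of two and let $D,\alpha>0$. Suppose that $\sigma_1\operatorname{diam}C\le D$ and that $\bar\sigma_k\gamma_k/\sqrt k\le Dk^{-\alpha}$ for $k=1,2,4,\ldots,K$. Then*
$$\Gamma_j^{1/2}\le12DK^{-\alpha}\qquad\text{for all } j\ge2+(20+200\alpha)K .$$

*Proof* Put $T(k)=(12Dk^{-\alpha})^2$. We first show that a failed cycle with budget $k\le K$ starts with $\Gamma_i\le T(k)$.

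By Lemma 4.1, at least $10k-1-8k\ge k$ steps of this cycle use the same centre $h$ as the preceding step of the cycle. For such a step, $z_{j-1}$ is the projection of $h$ onto $S_{j-1}$, and $z_j\in S_{j-1}$. Therefore
$$\|z_j-z_{j-1}\|\le\|z_j-h\|\le3\gamma_k .$$
Let $t=i+10k$. Failure and (2.1) give $M_t>L_i+\frac34\Gamma_i=\ell+\Gamma_i/4$. Theorem 2.1 now yields $\Gamma_i\le144\gamma_k^2\bar\sigma_k^2/k\le T(k)$.

Next we count the cycles that start with $\Gamma_i>T(K)$. Since $\Gamma_j$ is nonincreasing, their budgets are at most $K$. The first cycle with budget $k$ starts with $\Gamma_i\le T(k/2)$. For $k>1$ this was just shown, and for $k=1$ it follows from
$$\Gamma_2\le F(z_1)-F_1(z_1)=b_1^2\le\|A(z_1-z_0)\|^2\le D^2 .$$
Every cycle that does not fail multiplies $\Gamma$ by at most $3/4$. So the number of the cycles in question with budget $k=2^{-r}K$ is at most
$$1+\log_{4/3}\frac{T(k/2)}{T(K)}\le1+5\alpha(r+1).$$
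Together they take at most $\sum_{r\ge0}10\cdot2^{-r}K\,(1+5\alpha(r+1))=(20+200\alpha)K$ steps. □

It remains to construct admissible pairs. Let $G$ be a standard Gaussian vector. For a compact set $T\subset\mathbb R^n$, define its Gaussian width and its scaled Wills functional by
$$\omega(T)=\mathbb E\max_{x\in T}\langle G,x\rangle,\qquad W_\gamma(T)=(2\pi\gamma^2)^{-n/2}\int e^{-\operatorname{dist}(x,T)^2/(2\gamma^2)}\,dx .$$
We use McMullen's inequality [16, 26],
$$\log W_\gamma(T)\le\omega(T)/\gamma , \tag{4.1}$$
which extends from convex to arbitrary compact sets by taking the convex hull. We also use the inequalities of Sudakov and Dudley [22, Chap. 5]: with an absolute constant $c$,
$$c^{-1}\sup_k\sqrt k\,\varepsilon_k(T)\le\omega(T)\le c\sum_{j\ge1}\varepsilon_j(T)/\sqrt j . \tag{4.2}$$
The relation between $W_\gamma$ and entropy is studied in detail by Mourtada [18], and the splitting of $C$ in the next proof follows his approach.

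**Lemma 4.3** *Let $a>0$ and $B=|C|_a$. For each $k\ge1$ there is a $k$-admissible pair with $\gamma_k=cBk^{-a-1/2}$ if $a\ne1/2$, and with $\gamma_k=cBk^{-1}\log(2k)$ if $a=1/2$.*

*Proof* For a compact convex set $T$, let $\mu$ be proportional to $\exp(-\operatorname{dist}(x,T)^2/(2\gamma^2))$. This density is log-concave. Let $\nu$ be the density of $f+\gamma G$. Since $\mathbb E\operatorname{dist}(f+\gamma G,T)^2\le\operatorname{dist}(f,T)^2+n\gamma^2$,
$$\int\nu\log(\nu/\mu)\le\log W_\gamma(T)+\frac{\operatorname{dist}(f,T)^2}{2\gamma^2}. \tag{4.3}$$

Suppose first that $a>1/2$, and take $T=C$. Put $l=\lceil k/2\rceil$ and cover $C$ by $2^{l-1}$ balls of radius $Bl^{-a}$. The intersection $T'$ of $C$ with any one of them satisfies $\varepsilon_j(T')\le B\max(j,l)^{-a}$. By (4.2), $\omega(T')\le cBk^{1/2-a}$. The functional $W_\gamma$ is subadditive under unions, so (4.1) bounds the right side of (4.3) by
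$$k/2+cBk^{1/2-a}/\gamma .$$
This is at most $k$ for $\gamma$ as stated.

Suppose now that $a\le1/2$. Cover $C$ by $2^{k-1}$ balls of radius $Bk^{-a}$. After projecting the centres onto $C$, we may assume that they form a subset $T'$ of $C$. Let $T$ be its convex hull. We have $\varepsilon_j(T')\le Bj^{-a}$ for all $j$, and $\varepsilon_j(T')=0$ for $j\ge k$. Since $\omega(T)=\omega(T')$, the right side of (4.3) is at most
$$\frac{cB}{\gamma}\sum_{j<k}j^{-a-1/2}+\frac{B^2k^{-2a}}{2\gamma^2}.$$
This is again at most $k$ for $\gamma$ as stated. □

**Theorem 4.4** *Let $A$ satisfy (1.3), let $a>0$, and use the pairs of Lemma 4.3. If $a\ne1/2$, then for all $g$, all $H$ and all $j\ge2$,*
$$(F(x_j)-F^*)^{1/2}\le\Gamma_j^{1/2}\le c\,|C|_a\,j^{-\beta}. \tag{4.4}$$
*Consequently $E_N(C)\le c\,|C|_a(N+1)^{-\beta}$ for all $N\ge0$. If $a=1/2$, these bounds hold with the extra factors $\log(2j)$ and $\log(N+2)$.*

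*Proof* We have $\bar\sigma_k\le(k!)^{-p/k}\le e^pk^{-p}$ and $\operatorname{diam}C\le2|C|_a$. Apply Theorem 4.2 with $\alpha=\beta$ and the largest power of two $K$ such that $2+(20+200\beta)K\le j$. Take $D=c|C|_a$, or $D=c|C|_a\log(2K)$ if $a=1/2$. If there is no such $K$, use $\Gamma_j\le\Gamma_2\le(\operatorname{diam}C)^2$. This proves (4.4).

For $H=0$, the error in the residual norm is at most $(F(x_j)-F^*)^{1/2}$, and $j$ steps cost at most $2j$ products. For $N<4$, any point of $C$ has error at most $\operatorname{diam}C$. □

If each $\gamma_k$ is instead chosen within a factor two of its infimum over $k$-admissible pairs, the same proof applies. A single method then satisfies these bounds for all $a$ and $p$ at once.

The iterates also stabilize, in the following worst-case sense. Let $H=0$ and $\|g-Af^{\rm exact}\|\le\delta$ with $f^{\rm exact}\in C$, and put
$$\Omega(t)=\sup\{\|f-f'\|:f,f'\in C,\ \|A(f-f')\|\le t\}.$$
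Once $\Gamma_j\le\delta^2$ we have $\|A(x_j-f^{\rm exact})\|\le3\delta$. By convexity, $\|x_j-f^{\rm exact}\|\le\Omega(3\delta)\le\frac32\Omega(2\delta)$ for this and every later $j$. No reconstruction method has worst-case error below $\frac12\Omega(2\delta)$.

We now return to the function $J$ of Sect. 3.1.

**Theorem 4.5** *Let $A$ satisfy (1.3), and suppose that $0\in C$ and $a\ne1/2$. Let $B=|C|_a$ be known, and let $0<\lambda\le B$ and $0<\theta\le1$. With at most*
$$c\,\theta^{-1}\Big(\frac{B}{\lambda\sqrt\theta}\Big)^{1/\beta}$$
*products one can compute a finite set of vectors with the following property. For every $\lambda'\ge\lambda$, the functional in (1.2) with parameter $\lambda'$ is at most $(1+\theta)^2J(\lambda')$ at one of them.*

*Proof* Assume $g\neq0$ and put $\lambda_i=2B\theta^{-1/2}(1+\theta)^{-i/2}$. For each $\lambda_i\ge\lambda$ we find $f_i$ whose functional value $V_i$ at $\lambda_i$ is at most $(1+\theta)J(\lambda_i)$.

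Since $\|Af\|\le2BR(f)$, the Cauchy–Schwarz inequality gives $\|g\|^2\le(1+4B^2/\lambda'^2)J(\lambda')$. Thus $f_0=0$ serves for $\lambda_0$ and for all larger parameters.

The function $J$ is nondecreasing and $J(\lambda)/\lambda^2$ is nonincreasing. Given $f_{i-1}$, we therefore have $J(\lambda_i)\le V_{i-1}\le4J(\lambda_i)$. In particular, the minimizers for $\lambda_i$ lie in $(\sqrt{V_{i-1}}/\lambda_i)\,C$. Run GKB-C on this set with $H=\lambda_i^2R^2$ until $\Gamma_j\le\theta V_{i-1}/4$, and let $f_i$ be the result. By (4.4) and $\lambda_i\sqrt\theta\le2B$, this takes at most $c(B/(\lambda_i\sqrt\theta))^{1/\beta}$ products. Summing the geometric series gives the stated total.

Finally, if $\lambda_{i+1}<\lambda'\le\lambda_i$, the value at $f_i$ is at most $V_i\le(1+\theta)^2J(\lambda')$. □

The parameters are visited in decreasing order, so $\lambda$ need not be known in advance. The function $J(\lambda)/\lambda$ can thus be followed, to any fixed relative accuracy, down to a fixed-point $\lambda^*\le B$ with $O((B/\lambda^*)^{1/\beta})$ products.

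## 5 Optimality and examples

### 5.1 Lower bounds

Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$. For $d\le n$, the $d$th volume number of $C$ is
$$v_d(C)=\max_{\dim E=d}\big(\operatorname{vol}(P_EC)/\operatorname{vol}(\mathbb B^d)\big)^{1/d},$$
where $P_E$ is the orthogonal projector onto $E$. Comparing volumes gives $v_d(C)\le2\varepsilon_d(C)$.

Nemirovsky's lower bound for the ball [19] hides a bidiagonal matrix by using rotational symmetry. A general set has no such symmetry, and we use volume in its place.

**Theorem 5.1** *Let $4N+4\le d\le n$, $v_d(C)>0$ and $s>0$. Consider any deterministic method that makes $N$ products and returns a vector $\hat f\in\mathbb R^n$. There are a matrix $A$ with $\|A\|\le s$ and rank at most $N+1$, and data $g\in A(C)$, for which*
$$\|g-A\hat f\|\ge\frac{s\,v_d(C)^2}{70\,d\,\varepsilon_d(C)} .$$

*Proof* By scaling, take $s=1$. Write $v=v_d(C)$ and $r=\varepsilon_d(C)$, and put
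$$\gamma=\frac{v^2}{70\,r\sqrt d},\qquad\rho=\frac r{\sqrt d}.$$
Since $v\le2r$, we have $\gamma\le\rho$. Let $E$ attain $v_d(C)$. The set $P_EC$ is covered by $2^{d-1}$ balls of radius $r$ in $E$. One of them, with centre $y_0$, meets $P_EC$ in a set $Y$ with
$$\operatorname{vol}Y\ge(v/2)^d\operatorname{vol}\mathbb B^d\ge(v/\sqrt d)^d .$$

*Choosing coordinates.* Let $\chi$ be the average of the uniform density on $[-\gamma,\gamma]$ and the normal density with mean zero and variance $\rho^2$. Suppose that an orthonormal basis $w_1,\ldots,w_d$ of $E$ is presented one vector at a time, in an arbitrary adaptive way. Put $Y_0=Y$. When $w_i$ is presented, choose $\xi_i$ so that the section
$$Y_i=\{y\in Y_{i-1}:\langle w_i,y-y_0\rangle=\xi_i\}$$
satisfies $\operatorname{vol}_{d-i}Y_i\ge\chi(\xi_i)\operatorname{vol}_{d-i+1}Y_{i-1}$. Such a number exists by Fubini's theorem, because $\int\chi=1$. Here $\operatorname{vol}_0$ is counting measure. At the end, $Y_d$ is the single point $y=y_0+\sum\xi_iw_i$ of $Y$. Hence
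$$\sum_i\xi_i^2\le r^2,\qquad\prod_i\chi(\xi_i)\le(\sqrt d/v)^d. \tag{5.1}$$

Call $\xi_i$ *large* if $|\xi_i|>\gamma$. We claim that more than $d/2$ of the $\xi_i$ are large. We have $\chi(\xi)\ge e^{-\xi^2/(2\rho^2)}/(6\rho)$ for all $\xi$, and $\chi(\xi)\ge1/(4\gamma)$ for $|\xi|\le\gamma$. If the claim were false, then
$$\prod_i\chi(\xi_i)\ge(24e\gamma\rho)^{-d/2}>(\sqrt d/v)^d,$$
because $24e<70$. This contradicts (5.1).

We build the basis by two operations.

- To *absorb* $z\in\mathbb R^n$ is to append the normalized component of $P_Ez$ orthogonal to the current basis vectors, if this component is nonzero. All later basis vectors are then orthogonal to $z$.
- To *draw* is to append arbitrary further basis vectors until one receives a large coordinate. At the $j$th draw we call this vector $q_j$ and its coordinate $t_j$.

We shall use at most $N+2$ absorptions and $N+1$ draws. No draw can fail, for otherwise we would have a full basis with at most $2N+2\le d/2$ large coordinates.

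*Answering the method.* The final problem will be
$$A=\frac\gamma2\Big(\sum_{j=1}^N\frac{(u_j-u_{j+1})q_j^T}{t_j}+\frac{u_{N+1}q_{N+1}^T}{t_{N+1}}\Big),\qquad g=\frac\gamma2u_1, \tag{5.2}$$
with orthonormal $u_j\in\mathbb R^m$. Since $|t_j|>\gamma$, we have $\|A\|\le1$.

Fix $u_1$ and absorb $y_0$. When the $i$th product is requested, draw $q_i$. If the request is for $Az$, then absorb $z$. In either case, choose $u_{i+1}$ orthogonal to $u_1,\ldots,u_i$ and to all vectors submitted to $A^T$ so far, including the present request. This is possible because $m\ge d>2N$. The terms of (5.2) with $j>i$ vanish on the submitted vector. So the requested product is already determined, and we return it.

After the method has returned $\hat f$, absorb $\hat f$, draw $q_{N+1}$ and complete the basis. Choose $f\in C$ with $P_Ef=y$. Every $q_j$ is orthogonal to $y_0$, so $\langle q_j,f\rangle=t_j$. The sum in (5.2) then telescopes, and $Af=g$.

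Let $u=u_1+\cdots+u_{N+1}$. Then $A^Tu$ is a multiple of $q_{N+1}$, which is orthogonal to $\hat f$. Thus $\langle u,g-A\hat f\rangle=\gamma/2$, and
$$\|g-A\hat f\|\ge\frac{\gamma}{2\sqrt{N+1}}\ge\frac\gamma{\sqrt d}.\qquad\square$$

To use Theorem 5.1 we must find a projection of large volume. Milman and Pisier [17] showed that entropy and volume numbers have the same decay exponent when it exceeds $1/2$. We need a version with uniform constants, and obtain it by their method of halving the dimension. We use two classical results.

- **Pisier's theorem** [22, Chap. 7]. For each $\alpha>1/2$ there is $c_\alpha$ with the following property. For every symmetric convex body $D\subset\mathbb R^d$ there is an ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $\exp(c_\alpha dt^{-1/\alpha})$ translates of $t\mathcal E$ are needed to cover $D$, and at most as many translates of $tD$ are needed to cover $\mathcal E$.
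- **The Rogers–Shephard inequality** [24]. Every convex body $T\subset\mathbb R^d$ satisfies $\operatorname{vol}(T-T)\le4^d\operatorname{vol}T$.

**Lemma 5.2** *Let $a>1/2$ and $0<\theta\le1$. There are an integer $\kappa\ge1$ and numbers $\Lambda,\eta>0$, depending only on $a$ and $\theta$, with the following property. If $B=|C|_a$, $K\ge\kappa$ and $\varepsilon_K(C)\ge\theta BK^{-a}$, then*
$$v_d(C)\ge\eta Bd^{-a}\qquad\text{for some } d\le n \text{ with } K/(2\kappa)\le d\le\Lambda K .$$

*Proof* Fix $1/2<\alpha<\alpha'<a$, depending only on $a$. Let $D=C-C$. This set is symmetric, contains a translate of $C$, and satisfies $v_d(D)\le4v_d(C)$.

Let $E$ be a subspace with $d<\dim E\le2d$. Apply Pisier's theorem to $P_ED$, allowing zero semi-axes if this set is degenerate. Let $E'\subset E$ be spanned by the $d$ longest axes of $\mathcal E$, and let $\tau$ be the length of the $d$th semi-axis. Covering $\mathcal E$ with $t=1$ and projecting onto $E'$ gives
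$$\tau^d\operatorname{vol}\mathbb B^d\le e^{2c_\alpha d}\operatorname{vol}(P_{E'}D).$$
So $\tau\le cv_d(C)$. If $Q=P_E-P_{E'}$, then $Q\mathcal E$ lies in a ball of radius $\tau$. Hence, for every $t\ge1$,
$$QC\text{ is covered by at most }\exp(cdt^{-1/\alpha})\text{ balls of radius }c\,t\,v_d(C). \tag{5.3}$$

Fix an integer $d_0\ge1$ and put $d_j=2^jd_0$. Starting from $\mathbb R^n$, apply this splitting for each $d_j<n$, in decreasing order. We obtain $I=P+\sum_jQ_j$, where $P$ is an orthogonal projector of rank at most $d_0$ and $Q_j$ satisfies (5.3) with $d=d_j$.

Cover $Q_jC$ with $t=2^{j\alpha'}$. The logarithms of the covering numbers sum to at most $cd_0$, since $\alpha'>\alpha$. The set $PC$ is covered by $2^{d_0}$ balls of radius $Bd_0^{-a}$ in dimension at most $d_0$. For an integer $L\ge1$, each of these is covered by $2^{(L+2)d_0}$ balls whose radius is smaller by the factor $2^{-L}$.

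Write $v_{d_j}(C)=\zeta_jBd_j^{-a}$, so that $0\le\zeta_j\le2$. Multiply the covering numbers and add the radii. For an integer $c_0$ depending only on $a$, we get
$$\varepsilon_K(C)\le Bd_0^{-a}\Big(2^{-L}+c\sum_{j:\,d_j<n}2^{-j(a-\alpha')}\zeta_j\Big)\qquad\text{whenever }K\ge(L+c_0)d_0 .$$

Put $\kappa=L+c_0$ and $d_0=\lfloor K/\kappa\rfloor\ge K/(2\kappa)$. By hypothesis, the bracket is at least $\theta(2\kappa)^{-a}$. Choose $L$ so large that $2^{-L}$ is at most a third of this number. Then choose $j_0$ so that the terms with $j>j_0$ contribute at most another third, using $\zeta_j\le2$. Both choices depend only on $a$ and $\theta$. It follows that $\zeta_j\ge\eta$ for some $j\le j_0$, with $\eta>0$ depending only on $a$ and $\theta$. Take $d=d_j$ and $\Lambda=2^{j_0}$. □

We can now prove the main result.

**Theorem 5.3** *Let $a>1/2$, $p\ge0$ and $m\ge n$, and let $C\subset\mathbb R^n$ be compact and convex.*

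*(i) The equivalence (1.4) holds, with $c$ depending only on $a$ and $p$.*

*(ii) Let $0<\theta\le1$, let $\kappa$ be as in Lemma 5.2, and put $K=8\kappa(N+1)$. If $\varepsilon_K(C)\ge\theta|C|_aK^{-a}$, then*
$$c^{-1}|C|_a(N+1)^{-\beta}\le E_N(C)\le c\,|C|_a(N+1)^{-\beta},$$
*with $c$ depending only on $a$, $p$ and $\theta$.*

*The lower bounds remain true if $g$ is known to lie in $A(C)$ and the output is allowed to leave $C$.*

*Proof* The upper bounds are in Theorem 4.4. Put $B=|C|_a$, and suppose that
$$8\kappa(N+1)\le K\le16\kappa(N+1),\qquad\varepsilon_K(C)\ge\theta BK^{-a}.$$
Lemma 5.2 gives $d$ with $4(N+1)\le d\le16\kappa\Lambda(N+1)$ and $v_d(C)\ge\eta Bd^{-a}$. Apply Theorem 5.1 with $s=(N+1)^{-p}$. Its matrix has rank at most $N+1$, so it satisfies (1.3). Since $\varepsilon_d(C)\le Bd^{-a}$,
$$E_N(C)\ge\frac{\eta^2B}{70}(N+1)^{-p}d^{-a-1}\ge c^{-1}B(N+1)^{-\beta}. \tag{5.4}$$
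This proves (ii).

For (i), take $\theta=1$. Entropy numbers in $\mathbb R^n$ decay exponentially, so the supremum defining $B$ is attained at some $K$. If $K\ge8\kappa$, use (5.4) with $N+1=\lfloor K/(8\kappa)\rfloor$.

Otherwise $\Delta=\operatorname{diam}C\ge(8\kappa)^{-a}B$, and it suffices to show that $E_0(C)\ge\Delta/16$. Choose a unit vector $q$ such that $\langle q,C\rangle$ is an interval of length $\Delta$ with right endpoint $t_2\ge\Delta/2$. Put $t_1=t_2-\Delta/4$, and let $u\in\mathbb R^m$ be a unit vector. The matrices $A_i=(t_1/t_i)uq^T$, $i=1,2$, satisfy (1.3), and $g=t_1u$ lies in both sets $A_i(C)$. Since $t_1/t_i\ge1/2$, every $\hat f$ has residual norm at least $\Delta/16$ for one of them. □

The exponent $1/\beta$ in Theorem 4.5 cannot be improved either, even for a single parameter. If $0\in C$, the problems used in (ii) have $J(\lambda)\le\lambda^2$. When $2\lambda$ is smaller than the right side of (5.4), no deterministic method with $N$ products can guarantee a functional value of at most $4J(\lambda)$.

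### 5.2 Examples, and the threshold $a=1/2$

Table 2 lists convex subsets of $L^2([0,1]^d)$ whose entropy numbers have exact order $k^{-a}$. Orthogonal projection onto a discretization space does not increase $\varepsilon_k$, and the projected values converge to $\varepsilon_k$ as the spaces become dense. Theorem 5.3(ii) therefore gives the stated orders, for each $N$ and all sufficiently fine discretizations, with constants independent of both.

**Table 2** Optimal error in the residual norm after $N$ products, under (1.3)

| Prior information | $a$ | Order of $E_N$ |
|---|---|---|
| Monotone, with values in $[0,1]$, $d=1$ [9] | $1$ | $N^{-p-2}$ |
| Convex, with values in $[0,1]$, $d\le3$ [10] | $2/d$ | $N^{-p-1-2/d}$ |
| Unit ball of $W^{r,q}$, $1\le q\le\infty$, $r>d/2$ [5] | $r/d$ | $N^{-p-1-r/d}$ |

For instance, the test problem deriv2 used in [2] has $p=2$. For operators with this decay, a bound on $\|f\|$ alone gives the rate $N^{-3}$. A bound on the $W^{1,1}$ norm, which controls the total variation, gives exactly $N^{-4}$.

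Our last result shows that Theorem 5.3(ii) fails for every $a<1/2$.

**Theorem 5.4** *Let $0<a<1/2$. Let $C_1\subset\mathbb R^n$ be the ellipsoid with semi-axes $j^{-a}$, and let $C_2$ be the convex hull of the vectors $\pm(\log_2(j+1))^{-a}e_j$, $1\le j\le n$. Both sets satisfy $\varepsilon_k\le ck^{-a}$ for all $k$, and $\varepsilon_k\ge c^{-1}k^{-a}$ for $k\le\log_2n$. However, for $4N+4\le n$,*
$$E_N(C_1)\ge c^{-1}(N+1)^{-p-a-1},\qquad E_N(C_2)\le c\,(N+1)^{-p-3/2}.$$

*Proof* The part of $C_1$ in the first $k$ coordinates has Gaussian width at most $(\sum_{j\le k}j^{-2a})^{1/2}\le ck^{1/2-a}$. The same bound holds for the part of $C_2$ in the first $2^k$ coordinates, because $\mathbb E\sup_j|G_j|/\sqrt{\log_2(j+1)}\le c$. Each set lies within distance $k^{-a}$ of this part. Sudakov's inequality (4.2) gives $\varepsilon_k\le ck^{-a}$.

Next, $2\varepsilon_k(C_1)\ge v_k(C_1)\ge k^{-a}$ for $k\le n$. If $2^k\le n$, then $C_2$ contains $2^k$ orthogonal vectors of norm at least $(k+1)^{-a}$, so $\varepsilon_k(C_2)\ge(k+1)^{-a}/\sqrt2$.

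The lower bound for $E_N(C_1)$ follows from Theorem 5.1 with $d=4N+4$ and $s=(N+1)^{-p}$.

The set $C_2$ lies in the unit ball of the 1-norm. Let $\mu_k(x)$ be proportional to $e^{-k\|x\|_1}$, and put $\nu(x)=\mu_k(x-f)$. Then $\operatorname{Cov}(\nu)=2k^{-2}I$ and $\log(\nu/\mu_k)\le k\|f\|_1\le k$. So $(\mu_k,\sqrt2/k)$ is $k$-admissible. The proof of Theorem 4.4, with $\alpha=p+3/2$, gives the bound for $E_N(C_2)$. □

## 6 Conclusions

We have determined how the number of matrix-vector products needed for convex regularization depends on the prior information, in the range $a>1/2$. Under (1.3), a deterministic method can guarantee the rate $N^{-p-a-1}$ on a compact convex set exactly when the entropy numbers of that set are $O(k^{-a})$. The rate is attained by Golub–Kahan steps at projected Tikhonov solutions whose centre is moved occasionally.

Several questions remain open. For $a\le1/2$ we have an upper bound but no characterization, and we do not know whether the logarithm at $a=1/2$ is needed. Our lower bounds do not cover randomized methods. Finally, GKB-C requires constrained minimizers and means of log-concave densities. We have not analysed the cost of these computations or the effect of doing them inexactly, and we have not tested the method numerically.

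## References

1. Bazán, F.S.V.: Fixed-point iterations in determining the Tikhonov regularization parameter. Inverse Probl. **24**, 035001 (2008)
2. Bazán, F.S.V., Borges, L.S.: GKB-FP: an algorithm for large-scale discrete ill-posed problems. BIT Numer. Math. **50**, 481–507 (2010)
3. Bazán, F.S.V., Cunha, M.C.C., Borges, L.S.: Extension of GKB-FP algorithm to large-scale general-form Tikhonov regularization. Numer. Linear Algebra Appl. **21**, 316–339 (2014)
4. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
5. Birman, M.Š., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. **2**, 295–317 (1967)
6. Chung, J., Gazzola, S.: Computational methods for large-scale inverse problems: a survey on hybrid projection methods. SIAM Rev. **66**, 205–284 (2024)
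7. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. **37**, 455–466 (2013)
8. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
9. Gao, F., Wellner, J.A.: Entropy estimate for high-dimensional monotonic functions. J. Multivariate Anal. **98**, 1751–1764 (2007)
10. Guntuboyina, A., Sen, B.: Covering numbers for convex functions. IEEE Trans. Inf. Theory **59**, 1957–1965 (2013)
11. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
12. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
13. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
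14. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
15. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
16. McMullen, P.: Inequalities between intrinsic volumes. Monatsh. Math. **111**, 47–53 (1991)
17. Milman, V.D., Pisier, G.: Gaussian processes and mixed volumes. Ann. Probab. **15**, 292–304 (1987)
18. Mourtada, J.: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023)
19. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
20. Paes Leme, R., Podimata, C., Schneider, J.: Corruption-robust contextual search through density updates. In: Proceedings of the 35th Conference on Learning Theory (2022)
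21. Pasha, M., de Sturler, E., Kilmer, M.: A provably convergent MM-GKS variant for large-scale inverse problems. arXiv:2609.17229 (2026)
22. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge (1989)
23. Regińska, T.: A regularization parameter in discrete ill-posed problems. SIAM J. Sci. Comput. **17**, 740–749 (1996)
24. Rogers, C.A., Shephard, G.C.: The difference body of a convex body. Arch. Math. **8**, 220–233 (1957)
25. Siegel, J.W., Xu, J.: Optimal convergence rates for the orthogonal greedy algorithm. IEEE Trans. Inf. Theory **68**, 3354–3361 (2022)
26. Vitale, R.A.: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178 (1996)
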